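\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dinner}[2]{\langle\!\langle #1|#2\rangle\!\rangle}
\newcommand{\douter}[2]{|#1\rangle\!\rangle\langle\!\langle #2|}
\newcommand{\mse}{\mathcal{E}}
\newcommand{\bF}{\bar{\mathcal{F}}}
\newcommand{\bP}{\bar{\Pi}}
\newcommand{\T}{\mathrm{T}}

\begin{document}

\title{Quantum measurements whose tomographic error depends only on the purity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For symmetric informationally complete measurements and for complete sets of mutually unbiased bases, the mean-square error of optimal state reconstruction depends on the true state only through its purity. We determine all measurements with finitely many outcomes that have this property, in every dimension $d$ and for outcomes of any rank. They are the equal-weight mixtures of mutually unbiased measurements, each of which has linearly independent outcomes and reconstruction operators of a common norm. The error is always affine in the purity, with an integer slope fixed by the number of outcomes, and it never falls below that of mutually unbiased bases. We then show that unitary invariance of the error already forces this structure for qubits, for measurements with at most $d^2+d$ outcomes, and for rank-one measurements that contain an orthonormal basis. In particular, a finite mixture of orthonormal bases has a unitarily invariant error only if it is a complete set of mutually unbiased bases used with equal probabilities. These results prove a conjecture of Zhu on balanced measurements for qubits and, in all dimensions, for measurements that contain a basis.
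\end{abstract}

\maketitle

\section{\label{sec:intro}Introduction}

The precision of quantum state tomography depends on the measurement and also on the state being measured. For an informationally complete (IC) measurement on a $d$-level system, the smallest mean-square error (MSE) attainable from $N$ copies behaves as $\mse(\rho)/N$ for large $N$. The scaled MSE $\mse(\rho)$ is the trace of the inverse Fisher information, and it is achieved by the best linear unbiased estimator \cite{DAriP07,Zhu14}. In general it is a complicated function of all $d^2-1$ parameters of the state. For a symmetric informationally complete (SIC) measurement \cite{ReneBSC04} and for a complete set of mutually unbiased bases (MUB) \cite{WootF89}, however, it collapses to \cite{RehaH02,EmbaN04,Scot06,RoyS07}
\begin{equation}\label{eq:known}
\mse^{\mathrm{SIC}}(\rho)=d^2+d-1-\tr(\rho^2),\qquad
\mse^{\mathrm{MUB}}(\rho)=(d+1)[d-\tr(\rho^2)].
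\end{equation}
A single error bar then serves all states of a given purity. The second formula also gives a tomographic meaning to the invariant information of Brukner and Zeilinger \cite{BrukZ99,RehaH02}.

In his study of informationally overcomplete measurements, Zhu \cite{Zhu14} noticed that the qubit measurements built from the cube, the icosahedron, and the dodecahedron lack this property despite their symmetry. He later called a measurement \emph{quasi-balanced} if $\mse(\rho)$ is unitarily invariant, and \emph{balanced} if it is also tight IC \cite{Zhu14G}. He characterized both classes among measurements with $d^2$ outcomes, and conjectured that SIC and MUB measurements are the only rank-one balanced measurements with finitely many outcomes. We know of no classification result for overcomplete measurements. Design theory does not supply one: with fixed canonical reconstruction, every weighted 2-design has the error of a SIC \cite{Scot06}, and such designs can be assembled from orthonormal bases in every dimension \cite{RoyS07}. With optimal reconstruction, the error is instead a rational function whose degree can grow with the number of outcomes.

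The two formulas in Eq.~\eqref{eq:known} suggest a question that does not seem to have been raised. Which measurements have an error that is a function of the purity, and which functions can occur? In this paper we answer it for all measurements with finitely many outcomes, with no assumption on rank, tightness, or the form of the function. If there are $n$ outcomes, then the measurement must be an equal-weight mixture of $m=n-d^2+1$ mutually unbiased measurements of an explicit type, and the function must be affine with slope $-m$ (Theorem~\ref{thm:radial}). SIC and MUB measurements are the cases $m=1$ and $m=d+1$. No member of the class outperforms MUB at any state (Corollary~\ref{cor:opt}).

We then weaken the hypothesis to unitary invariance and obtain the same classification in three situations (Theorem~\ref{thm:invariant}). One of them covers every scheme that consists of finitely many orthonormal bases. This gives a new characterization of complete MUB, which refers neither to overlaps nor to optimality and puts no bound on the number of bases (Corollary~\ref{cor:bases}). It also settles Zhu's conjecture for qubits and for all measurements that contain a basis. The conjecture in full generality remains open for $d\geq3$; what is left is stated in Sec.~\ref{sec:balanced}.

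The paper is arranged as follows. Section~\ref{sec:setup} fixes the notation and computes the error of a special family of mixtures. Section~\ref{sec:radial} classifies the measurements whose error is determined by the purity. Section~\ref{sec:invariant} treats unitary invariance. Section~\ref{sec:examples} lists the rank-one qubit solutions and gives a family in prime power dimensions. Section~\ref{sec:summary} is a summary. Two lemmas are proved in the appendices.

\section{\label{sec:setup}Optimal reconstruction for simplicial mixtures}

In this section we recall the formula for the optimal error and evaluate it for the measurements that will appear in the classification.

\subsection{The scaled mean-square error}

Let $V$ be the real space of traceless Hermitian operators, of dimension $D=d^2-1\geq3$. We write $\dinner{x}{y}=\tr(xy)$ and $\|x\|^2=\tr(x^2)$. Throughout, a measurement $\{\Pi_j\}_{j=1}^n$ is finite and IC unless stated otherwise. Put $w_j=\tr(\Pi_j)/d$ and $\bP_j=\Pi_j-w_j$. The $\bP_j$ span $V$ and sum to zero. For $\rho=1/d+x$ with $x\in V$, the probabilities, the Fisher information, and the scaled MSE of optimal reconstruction are \cite{Zhu14}
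\begin{equation}\label{eq:mse}
p_j(x)=w_j+\dinner{\bP_j}{x},\qquad
\bF(x)=\sum_j\frac{\douter{\bP_j}{\bP_j}}{p_j(x)},\qquad
\mse(x)=\Tr\{\bF(x)^{-1}\}.
\end{equation}
Here $\Tr$ is the trace on $V$, and rank-deficient states are treated as limits. The measurement is \emph{tight IC} if $\bF(0)$ is a multiple of the identity. We call it \emph{radial} if $\mse$ depends on full-rank states only through $\tr(\rho^2)=1/d+\|x\|^2$. Every radial measurement is quasi-balanced.

Merging proportional outcomes does not change $\bF$. Discarding an outcome proportional to the identity and renormalizing multiplies $\mse$ by a constant that is at most 1. We therefore assume from now on that no two outcomes are proportional and that none is proportional to the identity.

We shall use the Gauss--Markov theorem in the following form; see Lemma~1 of Ref.~\cite{Zhu14}. If vectors $b_j$ span a Euclidean space and $t_j>0$, then
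\begin{equation}\label{eq:GM}
\Tr\{\mathcal{S}^{-1}\}=\min\Bigl\{\sum_jt_j\|\theta_j\|^2:\ \sum_j\douter{\theta_j}{b_j}=\mathbf{I}\Bigr\},
\qquad \mathcal{S}=\sum_j\frac{\douter{b_j}{b_j}}{t_j},
\end{equation}
and the only minimizer is $\theta_j=\mathcal{S}^{-1}b_j/t_j$.

\subsection{\label{sec:simplicial}Simplicial mixtures}

Suppose the outcomes are partitioned into blocks $B_1,\ldots,B_m$ with $\sum_{j\in B_a}\Pi_j=\omega_a1$. Then the measurement amounts to performing $\{M_j=\Pi_j/\omega_a\}_{j\in B_a}$ with probability $\omega_a$. Let $V_a$ be the span of $\{\bP_j\}_{j\in B_a}$ and $D_a=\dim V_a$. The blocks are \emph{mutually unbiased} if the $V_a$ are pairwise orthogonal, that is, if $\tr(M_jM_k)=\tr(M_j)\tr(M_k)/d$ for $j,k$ in different blocks.

We speak of a \emph{simplicial mixture} if the outcomes in each block are linearly independent and $V=V_1\oplus\cdots\oplus V_m$. In that case $|B_a|=D_a+1$ and $n=D+m$. Let $U_a$ be the orthogonal complement of $\sum_{b\neq a}V_b$, and decompose $x=\sum_ax_a$ with $x_a\in U_a$. The conditional probabilities $q_j=p_j/\omega_a$ with $j\in B_a$ depend only on $x_a$ and are barycentric coordinates on $U_a$. Thus $x_a=\sum_{j\in B_a}q_jy_j$, where the \emph{corners} $y_j\in U_a$ are defined by $q_k(y_j)=\delta_{jk}$ for $j,k\in B_a$. The corners are the traceless reconstruction operators of the block.

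\begin{lemma}\label{lem:simplicial}
The scaled MSE of a simplicial mixture is the quadratic polynomial
\begin{equation}\label{eq:simplicial}
\mse(x)=\sum_{a=1}^m\frac1{\omega_a}\Bigl[\sum_{j\in B_a}q_j(x)\|y_j\|^2-\|x_a\|^2\Bigr].
\end{equation}
The mixture is radial if and only if
\begin{enumerate}
\item[(a)] $\omega_a=1/m$ for all $a$;
\item[(b)] the blocks are mutually unbiased;
\item[(c)] the corners of each block $B_a$ have a common norm $R_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\begin{equation}\label{eq:C}
\mathcal{C}=\sum_a\frac1{\omega_a}\sum_{j\in B_a}q_j\douter{y_j-x_a}{y_j-x_a}.
\end{equation}
For $j,k\in B_a$ we have $\dinner{\bP_k}{y_j-x_a}=\omega_a(\delta_{jk}-q_k)$, and $\bP_k$ is orthogonal to $U_b$ for $b\neq a$. Hence
\begin{equation}\label{eq:CPi}
\mathcal{C}\bP_k=q_k(y_k-x_a).
\end{equation}
Since the $\bP_k$ sum to zero in each block, $\mathcal{C}\bF=\sum_a\omega_a^{-1}\sum_{k\in B_a}\douter{y_k}{\bP_k}$. The $a$th term is the map $x\mapsto x_a$, so $\mathcal{C}=\bF^{-1}$. Taking the trace gives Eq.~\eqref{eq:simplicial}.

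This polynomial is a function of $\|x\|$ if and only if its linear part vanishes and $\sum_a\|x_a\|^2/\omega_a=\beta\|x\|^2$ for some $\beta$. The first requirement says that $\sum_{j\in B_a}\|y_j\|^2\bP_j=0$ for each $a$. It is equivalent to (c), because the only linear relation among the $\bP_j$ of a block is that their sum vanishes. In the second requirement, the choice $x\in U_a$ gives $\omega_a=1/\beta$, which is (a). What remains is the orthogonality of the $U_a$, which is equivalent to (b).
\end{proof}

For $m=1$ this is the criterion for minimal IC measurements in Lemma~2 of Ref.~\cite{Zhu14G}. Conditions (a)--(c) also hold for equal-weight mixtures of the IC symmetric measurements and generalized symmetric measurements of Siudzi\'nska \cite{Siud22,Siud24}, which exist in every dimension.

\section{\label{sec:radial}Measurements whose error is determined by the purity}

In this section we show that Lemma~\ref{lem:simplicial} accounts for all radial measurements, and we find their efficiency limit.

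\subsection{Classification}

\begin{theorem}\label{thm:radial}
A measurement with $n$ outcomes is radial if and only if it is a simplicial mixture that satisfies conditions (a)--(c). In that case it has $m=n-d^2+1$ blocks, and
\begin{equation}\label{eq:main}
\mse(\rho)=m\Bigl[\sum_{a=1}^mR_a^2+\frac1d-\tr(\rho^2)\Bigr].
\end{equation}
\end{theorem}

In view of Lemma~\ref{lem:simplicial}, we must prove that a radial measurement is a simplicial mixture. The method is to continue $\mse$ beyond the state space, to points at which many of the $p_j$ vanish. The way $\bF^{-1}$ degenerates there is familiar from toric geometry, where $\bF$ is the Hessian of Guillemin's potential \cite{Guil94}.

Assume that the measurement is radial. The function $\mse$ is rational on $V$, and its restriction to a line through the origin is even. Therefore
\begin{equation}
\mse(x)=g(\|x\|^2)
\end{equation}
near the origin for some real rational function $g$, and hence on $V$ as an identity of rational functions.

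The hyperplanes $H_j=\{x\in V:p_j(x)=0\}$ are distinct and avoid the origin. By a \emph{vertex} or a \emph{line} we shall mean an intersection of some of them that has dimension 0 or 1. Because the $\bP_j$ span $V$, every intersection of positive dimension contains a line, and every line contains a vertex. The set
\begin{equation}
Q=\{x\in V:p_j(x)\geq0\text{ for all }j\}
\end{equation}
contains the origin and is bounded, since $\sum_jp_j=1$. So it contains a vertex.

\begin{lemma}\label{lem:vertex}
Every vertex $v$ lies on exactly $D$ hyperplanes. Moreover, $g(\|v\|^2)=0$ and $g'(\|v\|^2)<0$.
\end{lemma}

\begin{proof}
Let $J=\{j:p_j(v)=0\}$, and let $\Gamma$ be the open cone of all $y$ with $\dinner{\bP_j}{y}>0$ for $j\in J$. It contains $-v$, because $\dinner{\bP_j}{-v}=w_j$. For $y\in\Gamma$,
\begin{equation}
\bF(v+\epsilon y)=\frac{\mathcal{S}(y)}{\epsilon}+O(1),\qquad
\mathcal{S}(y)=\sum_{j\in J}\frac{\douter{\bP_j}{\bP_j}}{\dinner{\bP_j}{y}}>0 .
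\end{equation}
Thus $g(\|v+\epsilon y\|^2)=\epsilon\Tr\{\mathcal{S}(y)^{-1}\}+O(\epsilon^2)$. The choice $y=-v$ proves the assertions about $g$. For general $y$ we find that $\Tr\{\mathcal{S}(y)^{-1}\}=2g'(\|v\|^2)\dinner{v}{y}$ is linear on $\Gamma$.

Let $\{\theta_j\}_{j\in J}$ be the minimizer in Eq.~\eqref{eq:GM} for $\mathcal{S}(-v)$. The linear function $\sum_{j\in J}\dinner{\bP_j}{y}\|\theta_j\|^2$ dominates $\Tr\{\mathcal{S}(y)^{-1}\}$ on $\Gamma$ and agrees with it at the interior point $-v$. So the two functions coincide, and $\{\theta_j\}$ is the minimizer for every $y\in\Gamma$. By uniqueness,
\begin{equation}
\sum_{k\in J}\frac{\dinner{\bP_k}{\theta_j}}{\dinner{\bP_k}{y}}\,\bP_k=\frac{\bP_j}{\dinner{\bP_j}{y}},\qquad y\in\Gamma .
\end{equation}
The functions $1/\dinner{\bP_k}{y}$ have poles on distinct hyperplanes and are linearly independent. Hence $\dinner{\bP_k}{\theta_j}=\delta_{jk}$, so the spanning family $\{\bP_j\}_{j\in J}$ is a basis of $V$.
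\end{proof}

\begin{lemma}\label{lem:line}
The complex zeros of $g$ are positive numbers $u_1<\cdots<u_\ell$. Every line contains exactly $2\ell$ vertices, two on each sphere $\|x\|^2=u_i$. At a vertex on the $i$th sphere exactly $i-1$ of the $p_j$ are negative. In particular, every line meets $Q$.
\end{lemma}

\begin{proof}
Write the line as $L=\{x_0+se\}$ with $\|e\|=1$ and $\dinner{x_0}{e}=0$. A hyperplane with $\dot p_j:=\dinner{\bP_j}{e}\neq0$ crosses $L$ at a vertex $s=s_j$, and these $s_j$ are distinct by Lemma~\ref{lem:vertex}. Let $\varphi(s)=\sum_j\dot p_j/(s-s_j)$, summed over the crossing hyperplanes. Take $x=x_0+se$ such that $\varphi(s)$ is finite and nonzero. Then
\begin{equation}
\bF\bigl((1-\epsilon)x\bigr)=\frac1\epsilon\sum_{j:\,H_j\supset L}\frac{\douter{\bP_j}{\bP_j}}{w_j}+O(1).
\end{equation}
The sum annihilates $e$ and is positive definite on its orthogonal complement, while the diagonal entry of $\bF$ in the direction $e$ tends to $\varphi(s)$. Block inversion shows that $\bF^{-1}$ tends to $\douter{e}{e}/\varphi(s)$. Consequently,
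\begin{equation}\label{eq:line}
\frac1{g(\|x_0\|^2+s^2)}=\sum_j\frac{\dot p_j}{s-s_j}.
\end{equation}
The poles on the right are real and simple. So all zeros of $g$ are real and exceed $\|x_0\|^2$, and the $s_j$ are the numbers $\pm(u_i-\|x_0\|^2)^{1/2}$.

Comparing residues in Eq.~\eqref{eq:line}, we get for each crossing hyperplane
\begin{equation}
p_j(x_0)=-s_j\dot p_j=-\frac1{2g'(\|x_0\|^2+s_j^2)}>0 .
\end{equation}
As one moves away from $x_0$, each such $p_j$ turns negative just beyond its own vertex. At a vertex of $L$ on the $i$th sphere, the number of negative $p_j$ is therefore $i-1+\nu_L$, where $\nu_L\geq0$ counts the $p_j$ that are negative constants on $L$. It follows that two lines with a common vertex have the same $\nu_L$.

Vertices correspond to bases of $V$ chosen from the $\bP_j$, and bases that differ in one element give vertices on a common line. By the exchange property, any two vertices are joined by a chain of lines. So $\nu_L$ does not depend on $L$. At a vertex in $Q$ no $p_j$ is negative, whence $\nu_L=0$.
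\end{proof}

\begin{lemma}\label{lem:one}
The function $g$ has only one zero.
\end{lemma}

\begin{proof}
Since $D\geq3$, every nonempty intersection of one or two hyperplanes contains a line, and therefore meets $Q$.

Suppose $\ell\geq2$. Let $v$ be a vertex on the second sphere, let $J$ label the hyperplanes through it, and let $k$ be the unique index with $p_k(v)<0$. For $i\in J$, consider the line cut out by $J\setminus\{i\}$, and let $v_i$ be the vertex next to $v$ on the side of the first sphere. Then $v_i\in Q$. As $p_k$ cannot vanish strictly between consecutive vertices, $v_i\in H_k$. Hence $H_k$ intersects the cone $\{p_j\geq0,\ j\in J\}$ in the convex hull of the $v_i$, and this convex hull contains $H_k\cap Q$.

If $l\notin J\cup\{k\}$, then $p_l(v_i)>0$ for all $i$ by Lemma~\ref{lem:vertex}. So $H_k\cap H_l$ misses $Q$ and must be empty. All such $H_l$ are thus parallel to $H_k$.

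Now follow one of the lines from $v$ through $v_i$ to the next two vertices $v'$ and $v''$, which lie on the first and second spheres. The hyperplanes $H_{l'}$ and $H_{l''}$ that cross the line there have indices outside $J\cup\{k\}$, so they are parallel. Since $p_{l'}(v'')<0$, the function $p_{l'}$ is negative on all of $H_{l''}$. Then $H_{l''}$ misses $Q$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radial}]
By Lemmas~\ref{lem:vertex}--\ref{lem:one}, every line is crossed by exactly two hyperplanes. Fix a vertex with index set $J$, and let $\{\theta_i\}_{i\in J}$ be the basis dual to $\{\bP_i\}_{i\in J}$. The line through the vertex with direction $\theta_i$ is crossed by $H_i$ and by exactly one further hyperplane $H_{\sigma(i)}$, where $\sigma(i)\notin J$. Therefore
\begin{equation}
\bP_k=\sum_{i:\,\sigma(i)=k}\dinner{\theta_i}{\bP_k}\,\bP_i,\qquad k\notin J .
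\end{equation}
The sets $\{k\}\cup\sigma^{-1}(k)$ partition the outcomes, and the corresponding spaces $V_a$ form a direct sum. The relation $\sum_j\bP_j=0$ then holds within each block, so each block sums to a positive multiple of the identity. The $D_a+1$ outcomes of a block span $V_a\oplus\mathbb{R}1$ and are thus linearly independent. The measurement is a simplicial mixture, and Lemma~\ref{lem:simplicial} completes the proof.
\end{proof}

\subsection{Optimality of mutually unbiased bases}

By Eq.~\eqref{eq:main}, each additional outcome steepens the decrease of the error with the purity. The next result shows that nothing is gained beyond $d^2+d$ outcomes.

\begin{corollary}\label{cor:opt}
Every radial measurement satisfies $\mse(\rho)\geq(d+1)[d-\tr(\rho^2)]$ for all $\rho$. Equality holds at some $\rho\neq1/d$ if and only if the measurement is a complete set of MUB with equal probabilities.
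\end{corollary}

\begin{proof}
Let $\bF_a$ be the Fisher information of the $a$th block at $x=0$, viewed as an operator on $V_a$, so that $\bF(0)=m^{-1}\bigoplus_a\bF_a$. Equation~\eqref{eq:C} gives $\Tr\{\bF_a^{-1}\}=R_a^2$. Since $\tr(M_j^2)/\tr(M_j)\leq\min\{1,\tr(M_j)\}$,
\begin{equation}\label{eq:traceFa}
\Tr\{\bF_a\}=d\sum_{j\in B_a}\frac{\tr(M_j^2)}{\tr(M_j)}-d\leq d\min\{D_a,d-1\}.
\end{equation}
The Cauchy--Schwarz inequality yields $R_a^2\geq D_a^2/(d\min\{D_a,d-1\})$.

If $m>d+1$, we use $\sum_aR_a^2\geq D/d$ to get $\mse\geq m[d-\tr(\rho^2)]$, which strictly exceeds the bound. If $m\leq d+1$, we use
\begin{equation}
m\sum_aR_a^2\geq\frac{m\sum_aD_a^2}{d(d-1)}\geq\frac{D^2}{d(d-1)}=\frac{(d+1)D}{d}
\end{equation}
together with $m\|x\|^2\leq(d+1)\|x\|^2$. Equality at $x\neq0$ requires $m=d+1$, $D_a=d-1$, and equality in Eq.~\eqref{eq:traceFa}. Then every $M_j$ is a rank-one projector, and the blocks are MUB. The converse is Eq.~\eqref{eq:known}.
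\end{proof}

\section{\label{sec:invariant}Measurements with unitarily invariant error}

When $d\geq3$, a quasi-balanced measurement could in principle have an error that involves $\tr(\rho^3)$ and higher moments. In this section we exclude this possibility for two broad classes of measurements and draw the consequences for Zhu's conjecture.

\begin{theorem}\label{thm:invariant}
A quasi-balanced measurement is radial, and hence described by Theorem~\ref{thm:radial}, in each of the following cases:
\begin{enumerate}
\item[(i)] $d=2$;
\item[(ii)] $n\leq d^2+d$;
\item[(iii)] all outcomes have rank one, and $d$ of them are mutually orthogonal.
\end{enumerate}
\end{theorem}

Case (i) is immediate, since the purity of a qubit state determines its spectrum. For the other cases we use three elementary facts about real polynomials on $V$ that are invariant under unitary conjugation.
\begin{enumerate}
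\item[(F1)] An invariant polynomial of degree at most 2 has the form $\alpha+\beta\|x\|^2$.
\item[(F2)] An invariant polynomial whose derivative along some nonzero direction vanishes identically is constant.
\item[(F3)] Every factor of a nonzero invariant polynomial is invariant.
\end{enumerate}
The first two hold because $V$ is an irreducible representation. For the third, the connected group $\mathrm{U}(d)$ fixes each irreducible factor up to a real scalar, and it has no nontrivial continuous real character.

\subsection{Linear relations among the outcomes}

Overcompleteness is measured by the space of relations
\begin{equation}
K=\Bigl\{\kappa\in\mathbb{R}^n:\sum_j\kappa_j\Pi_j=0\Bigr\},\qquad \dim K=n-d^2,
\end{equation}
which we equip with the inner product $(\kappa,\eta)=\sum_jw_j\kappa_j\eta_j$. For $z\in V$, define a symmetric operator $A(z)$ on $K$ by
\begin{equation}\label{eq:A}
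(\kappa,A(z)\eta)=\sum_j\kappa_j\eta_j\tr(\Pi_jz).
\end{equation}
The following lemma, proved in Appendix~\ref{app:spectrum}, reads off its eigenvalues from the poles of the error.

\begin{lemma}\label{lem:spectrum}
Let $\mu_\alpha$ be the eigenvalues of $A(z)$. There are numbers $\tau_\alpha\geq0$ and a polynomial $f$ of degree at most 2, depending on $z$, such that
\begin{equation}\label{eq:poles}
\mse(sz)=f(s)-\sum_\alpha\frac{\tau_\alpha s^2}{1+\mu_\alpha s}.
\end{equation}
If the measurement is quasi-balanced, then $A(z)$ and $A(UzU^\dag)$ have the same eigenvalues, with multiplicities, for every unitary $U$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:invariant}(ii)]
By Lemma~\ref{lem:spectrum} and (F1), $A(z)$ is traceless. Since $\dim K\leq d$, the traceless symmetric operators on $K$ form a space of dimension at most $d(d+1)/2-1<D$. So the linear map $z\mapsto A(z)$ has a nonzero kernel. By Lemma~\ref{lem:spectrum} this kernel is unitarily invariant, and hence equals $V$. Equation~\eqref{eq:poles} now shows that $\mse$ coincides with its second-order Taylor polynomial at the origin, and (F1) applies.
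\end{proof}

\subsection{Measurements that contain an orthonormal basis}

Let $c$ be the minimum of $\dim\ker A(z)$ over $V$. Let $\Omega$ be the dense open set on which this minimum is attained and all $\tr(\Pi_jz)$ are nonzero. The next lemma holds for every measurement and is proved in Appendix~\ref{app:level}. Its mechanism is known from the study of toric varieties with degenerate duals \cite{CurrC07}.

\begin{lemma}\label{lem:level}
Let $z\in\Omega$ and $\kappa\in\ker A(z)$. For every real $\lambda$, the sum $\sum_{j:\,\kappa_j=\lambda}\Pi_j$ is proportional to the identity.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:invariant}(iii)]
We may assume $d\geq3$. By Lemma~\ref{lem:simplicial} and (F1), it suffices to show that the measurement is a simplicial mixture.

\emph{Step 1: $c\geq1$.} Let $B$ label the $d$ orthogonal outcomes. Put $\kappa_j=1-1/\tr(\Pi_j)$ for $j\in B$ and $\kappa_j=1$ otherwise. This is a nonzero element of $K$. If $z$ has zero diagonal in the basis defined by $B$, then $(\kappa,A(z)\eta)=\sum_j\eta_j\tr(\Pi_jz)=0$ for all $\eta\in K$, so $A(z)$ is singular. Every $z\in V$ has zero diagonal in the Fourier transform of its eigenbasis. By Lemma~\ref{lem:spectrum}, $A(z)$ is therefore singular for all $z$.

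\emph{Step 2: the blocks.} Among all $z^*\in\Omega$ and $\kappa^*\in\ker A(z^*)$, choose a pair for which $\kappa^*$ has the largest number $m$ of distinct entries. Let $B_1,\ldots,B_m$ be its level sets. By Lemma~\ref{lem:level} they are blocks in the sense of Sec.~\ref{sec:simplicial}, and we use the notation $\omega_a,V_a,D_a$ introduced there.

Let $\kappa(z)$ be the orthogonal projection of $\kappa^*$ onto $\ker A(z)$. It is smooth on $\Omega$. On a small neighborhood $\Omega'$ of $z^*$, its level sets refine the blocks, so by maximality they equal the blocks. The same is true after adding a small multiple of any element of $\ker A(z)$. Hence
\begin{equation}\label{eq:kerK0}
\ker A(z)\subset K_0,\qquad z\in\Omega',
\end{equation}
where $K_0$ consists of the relations that are constant on each block. The values $\kappa_a$ of such a relation are constrained only by $\sum_a\omega_a\kappa_a=0$, so $\dim K_0=m-1$.

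Let $K^{(a)}$ be the space of relations supported on $B_a$, and let $K_2=\bigoplus_aK^{(a)}$. It is orthogonal to $K_0$. Let $K_1$ be the orthogonal complement of $K_0\oplus K_2$ in $K$. For $\eta\in K$, put $Y_a=\sum_{j\in B_a}\eta_j\Pi_j$, so that $\sum_aY_a=0$. Then $\eta$ is orthogonal to $K_0$ if and only if all $Y_a$ are traceless, and $\eta\in K_2$ if and only if all $Y_a$ vanish. This identifies
\begin{equation}\label{eq:delta}
K_1\cong\Bigl\{(Y_a)_{a=1}^m:\ Y_a\in V_a,\ \sum_aY_a=0\Bigr\},\qquad
\delta:=\dim K_1=\sum_aD_a-D .
\end{equation}
We have to show that $K_2=0$ and $\delta=0$.

For $\kappa\in K_0$ and $\eta\in K$, Eq.~\eqref{eq:A} reads $(\kappa,A(z)\eta)=\sum_a\kappa_a\tr(Y_az)$. This vanishes for $\eta\in K_0\oplus K_2$. With respect to $K_0\oplus K_1\oplus K_2$ we thus have
\begin{equation}\label{eq:block}
A(z)=\begin{pmatrix}0&\Lambda&0\\ \Lambda^\T&A_{11}&A_{12}\\ 0&A_{21}&A_{22}\end{pmatrix},\qquad
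A_{22}=\bigoplus_aA^{(a)},
\end{equation}
where all entries are linear in $z$. For $\eta\in K_1$, the equation $\Lambda(z)\eta=0$ says that the numbers $\tr(Y_az)$ are proportional to the $\omega_a$. As they sum to zero,
\begin{equation}\label{eq:kerLambda}
\Lambda(z)\eta=0\quad\Longleftrightarrow\quad\tr(Y_az)=0\ \text{for all }a .
\end{equation}

\emph{Step 3: $\Lambda(z)$ is injective for $z\in\Omega'$.} Suppose $\Lambda(z)\eta=0$. Differentiate $\Lambda(z)^\T\kappa(z)=0$ in an arbitrary direction $z'$ and take the inner product with $\eta$. This gives $(\kappa(z),\Lambda(z')\eta)=0$ for all $z'\in V$, that is, $\sum_a\kappa_a(z)Y_a=0$. By Eqs.~\eqref{eq:delta} and \eqref{eq:kerLambda}, the tuple $(\kappa_a(z)Y_a)_a$ is again an element of $\ker\Lambda(z)$. Iteration gives $\sum_a\kappa_a(z)^kY_a=0$ for all $k\geq0$. The $\kappa_a(z)$ are distinct, so all $Y_a$ vanish and $\eta=0$.

By Eq.~\eqref{eq:kerK0}, $\ker A(z)=\ker\Lambda(z)^\T$ on $\Omega'$. Hence
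\begin{equation}\label{eq:c}
c=m-1-\delta\geq1 .
\end{equation}

\emph{Step 4: $K_2=0$.} Taking a Schur complement in Eq.~\eqref{eq:block}, we obtain
\begin{equation}
\det[t+A(z)]=t^{c}\det\begin{pmatrix}t^2+tA_{11}-\Lambda^\T\Lambda&tA_{12}\\ A_{21}&t+A_{22}\end{pmatrix}.
\end{equation}
The coefficient of $t^c$ is
\begin{equation}
(-1)^\delta P(z)\prod_a\det A^{(a)}(z),\qquad P(z):=\det[\Lambda(z)^\T\Lambda(z)].
\end{equation}
It is nonzero on $\Omega$, because $A(z)$ is symmetric with nullity $c$ there. It is invariant by Lemma~\ref{lem:spectrum}. According to (F3), $P$ and each $\det A^{(a)}$ are nonzero invariant polynomials.

Equations~\eqref{eq:delta} and \eqref{eq:c} give $\sum_a(D_a-1)=D-1-c$. All terms are nonnegative, so $V_a\neq V$ for every $a$. Since $A^{(a)}(z)$ depends only on the projection of $z$ onto $V_a$, its determinant is constant by (F2). This determinant is homogeneous of degree $\dim K^{(a)}$, so $K^{(a)}=0$.

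\emph{Step 5: $\delta=0$.} Suppose $\delta\geq1$, so that $P$ is homogeneous of positive degree $2\delta$. By (F2), the linear map $z\mapsto\Lambda(z)$ is injective. Thus $d^2-1\leq(m-1)\delta\leq(m-1)(m-2)$, which forces $h:=m-d-1\geq1$. Each block consists of at least $d$ linearly independent rank-one outcomes, so $D_a\geq d-1$. Using $\delta\leq m-2$ once more, we find
\begin{equation}\label{eq:count}
0\leq\sum_a(D_a-d+1)=\delta-h(d-1)\leq1-(h-1)(d-2)\leq1 .
\end{equation}
So all blocks but at most one have $D_a=d-1$. Choose $d$ such blocks. Since $d(d-1)<D$, some $z_0\neq0$ is orthogonal to their spaces $V_a$. The numbers $\tr(Y_az_0)$ vanish for these $d$ blocks and sum to zero, so Eq.~\eqref{eq:kerLambda} shows that $\Lambda(z_0)$ has rank at most $h$.

By the Cauchy--Binet formula, $P$ is the sum of the squares of the $\delta\times\delta$ minors of $\Lambda$. It follows that $P(z+sz_0)$ has degree at most $2h$ in $s$ for every $z$. By invariance, the same holds with any unitary conjugate in place of $z_0$.

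Work in an eigenbasis of $z_0$. The diagonal matrices obtained by permuting its entries span the traceless diagonal matrices. Let $z_1,\ldots,z_{d-1}$ be any basis chosen among them. The polynomial $P(\sum_is_iz_i)$ is nonzero, because $P$ is nonzero and invariant. It has degree at most $2h$ in each variable and is homogeneous of degree $2\delta\geq2h(d-1)$. Therefore $\delta=h(d-1)$ and
\begin{equation}\label{eq:monomial}
P\Bigl(\sum_is_iz_i\Bigr)=\gamma\,(s_1s_2\cdots s_{d-1})^{2h},\qquad\gamma\neq0 .
\end{equation}
The axes $\mathbb{R}z_i$ are thus determined by $P$. Every permutation of $z_0$ belongs to some basis of this kind, so all of them lie on these $d-1$ axes, and there are at most $2(d-1)$ of them.

A nonconstant vector has at least $d$ permutations, so two of them share an axis, and $-z_0$ is a permutation of $z_0$. A vector with three distinct entries has at least $d(d-1)>2(d-1)$ permutations. So $z_0$ has two opposite eigenvalues, each of multiplicity $d/2$, and $\binom{d}{d/2}\leq2(d-1)$. For $d\geq3$ this leaves only $d=4$.

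If $d=4$, then $h=1$ by Eq.~\eqref{eq:count}, and $\delta=3$. Up to scalars, the $z_i$ have diagonals $(1,1,-1,-1)$, $(1,-1,1,-1)$, and $(1,-1,-1,1)$, for which $\tr[(\sum_is_iz_i)^3]=24s_1s_2s_3$. By Eq.~\eqref{eq:monomial} and invariance, $P$ is a nonzero multiple of $[\tr(z^3)]^2$. Hence every $3\times3$ minor of $\Lambda$ vanishes on the real zero set of $\tr(z^3)$. This cubic is irreducible by (F1) and (F3), and it changes sign. Such a polynomial divides every polynomial that vanishes on its real zero set (Theorem~4.5.1 of Ref.~\cite{BochCR98}). So some minor is a nonzero multiple of $\tr(z^3)$. But a minor depends on at most nine linear functions on the 15-dimensional space $V$, in contradiction with (F2).
\end{proof}

\subsection{\label{sec:balanced}Consequences for bases and for balanced measurements}

\begin{corollary}\label{cor:bases}
Suppose finitely many distinct orthonormal bases are measured with positive probabilities and are jointly IC. The scaled MSE of optimal reconstruction is unitarily invariant if and only if the bases form a complete set of MUB and the probabilities are equal.
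\end{corollary}

\begin{proof}
Assume invariance and merge proportional outcomes. By Theorems~\ref{thm:radial} and \ref{thm:invariant}, the result is an equal-weight simplicial mixture with mutually unbiased blocks. Outcomes in different blocks are never orthogonal, so each basis lies in a single block. The identity has only one expansion in the outcomes of that block, so the basis is the whole block. All blocks are therefore bases, and $m=D/(d-1)=d+1$. The converse is Eq.~\eqref{eq:known}.
\end{proof}

Recall that an \emph{equiangular tight frame} (ETF) is a set of unit vectors with constant pairwise fidelity whose projectors sum to a multiple of the identity. Orthonormal bases and SICs are the extreme examples. Fickus and Mayo \cite{FickM20} showed that $m$ mutually unbiased ETFs with $n_0$ vectors each must obey $m(n_0-1)\leq d^2-1$. We call the family \emph{complete} if equality holds.

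\begin{corollary}\label{cor:balanced}
A rank-one measurement is radial and tight IC if and only if it is an equal-weight complete family of mutually unbiased ETFs of a common size. Consequently, a rank-one balanced measurement is a SIC or a complete set of MUB in each of the following cases: $d=2$; the measurement contains an orthonormal basis; $n\leq d^2+d$, and either $d=3$ or both $d-1$ and $d+1$ are prime.
\end{corollary}

\begin{proof}
Consider a rank-one radial measurement, and write $M_j=\tr(M_j)\psi_j$ with projectors $\psi_j$. The equality in Eq.~\eqref{eq:traceFa} gives $\Tr\{\bF_a\}=d(d-1)$. If the measurement is tight IC, then all $\bF_a$ equal the same scalar $\lambda$, so all $D_a$ are equal. Equation~\eqref{eq:CPi} at $x=0$ gives $y_k=(d\psi_k-1)/\lambda$, and the definition of the corners becomes
\begin{equation}
\tr(M_j)\Bigl[\frac1d+\frac{d\tr(\psi_j\psi_k)-1}{\lambda}\Bigr]=\delta_{jk},\qquad j,k\in B_a .
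\end{equation}
Thus each block has constant trace and constant pairwise fidelity, and is an ETF.

Conversely, the traceless parts of the projectors of an ETF form a regular simplex. So $\bF_a$ is the scalar $d(d-1)/D_a$, and condition (c) holds with
\begin{equation}\label{eq:Retf}
R_a^2=\frac{D_a^2}{d(d-1)} .
\end{equation}
A complete family of a common size is therefore radial and tight IC.

In each of the listed cases, a balanced measurement is radial by Theorem~\ref{thm:invariant}. If it contains a basis, then this basis is a block, as in the proof of Corollary~\ref{cor:bases}, and $n_0=d$. In the other cases we use that $n_0-1$ divides $d^2-1$ and that $n_0\geq d$, which leaves $n_0\in\{d,d+2,d^2\}$. An ETF with $n_0>d+1$ vectors satisfies $n_0\leq(n_0-d)^2$ \cite{FickM20}. So $n_0=d+2$ occurs only for $d=2$, where it is a SIC.
\end{proof}

Zhu's conjecture in dimension $d$ is thus equivalent to the following two statements taken together. First, no complete family of mutually unbiased ETFs has $d<n_0<d^2$. Second, no rank-one balanced measurement without an orthonormal basis has more than $d^2+d$ outcomes. We have not proved either statement for general $d$.

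\section{\label{sec:examples}Qubit measurements and a family in prime power dimensions}

In this section we make the classification explicit for rank-one qubit measurements and extend one of the solutions to higher dimensions.

\subsection{The qubit}

For a qubit, the block dimensions $D_a$ form a partition of 3. The simplex spanned by the corners of a rank-one block is circumscribed about the section of the Bloch ball by $V_a$. Condition (c) asks that its circumscribed sphere be centered at the origin as well. For a triangle this means that it is equilateral. Writing $s$ for the length of the Bloch vector, we obtain the full list of rank-one quasi-balanced qubit measurements:
\begin{enumerate}
\item four outcomes whose corners form a tetrahedron with concentric inscribed and circumscribed spheres; the regular tetrahedron gives the SIC, with $\mse=(9-s^2)/2$;
\item a trine and the projective measurement perpendicular to its plane, each used with probability $1/2$, with $\mse=5-s^2$;
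\item three MUB, each used with probability $1/3$, with $\mse=3(3-s^2)/2$.
\end{enumerate}
In particular, the error is never unitarily invariant when there are more than six outcomes. This explains the observations on the cube, the icosahedron, and the dodecahedron in Ref.~\cite{Zhu14}.

Finiteness is essential. The covariant qubit measurement is radial, and its scaled MSE tends to 2 in the pure-state limit \cite{Zhu14}. By Corollary~\ref{cor:opt}, no finite quasi-balanced qubit measurement, of any rank, goes below 3.

The inequality $D\geq3$, which entered through Lemma~\ref{lem:one}, is essential too. Restrict the states to the Bloch disk and measure the $n$ vertices of a regular polygon. Then $\mse=\Tr\{\bF\}/\det\bF$. After multiplication by $\prod_jp_j$, the numerator and the denominator are polynomials of degree less than $n$ that are invariant under rotation by $2\pi/n$. They are therefore invariant under all rotations. So every regular polygon is radial on the disk, whereas only two Platonic solids are radial on the ball.

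\subsection{Prime power dimensions}

When $d$ is a prime power, there are $d-1$ mutually unbiased ETFs with $d+1$ vectors each, all of whose components have modulus $1/\sqrt d$ \cite{FickM20}. Adding the standard basis gives $d$ mutually unbiased blocks with $\sum_aD_a=d^2-1$. Vector systems of this kind, with other weights, are known as weighted 2-designs \cite{BodmH16}. If each block is used with probability $1/d$, then Eqs.~\eqref{eq:main} and \eqref{eq:Retf} give
\begin{equation}
\mse(\rho)=d[d+1-\tr(\rho^2)].
\end{equation}
This is an overcomplete rank-one measurement with $d^2+d-1$ outcomes whose error is unitarily invariant. It is not tight IC, because its blocks have different sizes. For $d=2$ it is the second entry of the list above. Unitary invariance is therefore not confined to MUB among overcomplete rank-one measurements, and the tightness assumption in Zhu's conjecture is needed in the overcomplete case as well.

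\section{\label{sec:summary}Summary}

We have classified the measurements with finitely many outcomes whose optimal tomographic error is a function of the purity. They are equal-weight mixtures of mutually unbiased blocks, each with linearly independent outcomes and reconstruction operators of a common norm. The function is necessarily affine, its slope counts the blocks, and it is bounded from below by the error of complete MUB.

The same classification follows from unitary invariance alone for qubits, for measurements with at most $d^2+d$ outcomes, and for rank-one measurements that contain a basis. Complete MUB are accordingly the only finite collections of bases whose error is independent of the eigenvectors of the state. It remains open whether a finite measurement in dimension $d\geq3$ can have an error that depends on the spectrum alone but not on the purity alone, and whether complete families of mutually unbiased ETFs exist between the two extremes of MUB and SIC.

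\appendix

\section{\label{app:spectrum}Proof of Lemma~\ref{lem:spectrum}}

According to Sec.~II\,B of Ref.~\cite{Zhu14}, $\mse+\tr(\rho^2)$ is the minimum of $\sum_jp_j\|\Theta_j\|^2$ over all Hermitian $\Theta_j$ with $\sum_j\douter{\Theta_j}{\Pi_j}=\mathbf{I}$. Let $\Theta_j^0=\mathcal{F}^{-1}\Pi_j/w_j$ be the canonical choice, where $\mathcal{F}=\sum_j\douter{\Pi_j}{\Pi_j}/w_j$. Note that $\sum_jw_j\kappa_j\Theta_j^0=0$ for all $\kappa\in K$.

Let $\{\kappa^\alpha\}$ be an orthonormal eigenbasis of $A(z)$. The admissible families are $\Theta_j=\Theta_j^0+\sum_\alpha\kappa_j^\alpha Z_\alpha$ with arbitrary Hermitian $Z_\alpha$. At $x=sz$,
\begin{equation}
\sum_jp_j\|\Theta_j\|^2=\sum_jp_j\|\Theta_j^0\|^2+\sum_\alpha\bigl[2s\dinner{T_\alpha}{Z_\alpha}+(1+\mu_\alpha s)\|Z_\alpha\|^2\bigr],\qquad
T_\alpha=\sum_j\kappa_j^\alpha\tr(\Pi_jz)\Theta_j^0 .
\end{equation}
Minimizing over the $Z_\alpha$ gives Eq.~\eqref{eq:poles} with $\tau_\alpha=\|T_\alpha\|^2$, first for small $s$ and then as an identity of rational functions.

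Call $z$ \emph{separating} if the numbers $\tr(\Pi_jz)/w_j$ are distinct. Such $z$ are dense, since no two outcomes are proportional. We claim that all $\tau_\alpha$ are positive when $z$ is separating. The eigenvalue equation says that the numbers $r_j=\kappa_j^\alpha[\tr(\Pi_jz)-\mu_\alpha w_j]$ satisfy $\sum_jr_j\eta_j=0$ for all $\eta\in K$. Hence $r_j=\tr(\Pi_jY)$ for some Hermitian $Y$, and $Y=\sum_jr_j\Theta_j^0=T_\alpha$. If $T_\alpha=0$, then all $r_j$ vanish, so $\kappa^\alpha$ has at most one nonzero entry. This is impossible for a nonzero relation. For separating $z$, the poles of $s\mapsto\mse(sz)$ are therefore exactly the numbers $-1/\mu_\alpha$ with $\mu_\alpha\neq0$.

Now let the measurement be quasi-balanced, and fix a separating $z$. By analyticity, $UzU^\dag$ is separating for a dense set of unitaries $U$. For these, $\mse(sUzU^\dag)=\mse(sz)$ implies that all eigenvalues of $A(UzU^\dag)$ lie in the finite set formed by 0 and the eigenvalues of $A(z)$. The ordered eigenvalues are continuous functions on the connected group $\mathrm{U}(d)$, so they are constant. The conclusion extends to all $z$ by continuity.

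\section{\label{app:level}Proof of Lemma~\ref{lem:level}}

On $\Omega$, consider the map $G$ and its Jacobian,
\begin{equation}
G(z)=\sum_j\bP_j\ln|\tr(\Pi_jz)|,\qquad G'(z)=\sum_j\frac{\douter{\bP_j}{\bP_j}}{\tr(\Pi_jz)} .
\end{equation}
For $Y\in V$, put $\kappa_j[Y]=\tr(\Pi_jY)/\tr(\Pi_jz)$. The map $Y\mapsto\kappa[Y]$ is injective and sends $z$ to $\mathbf{1}=(1,\ldots,1)$. We have $G'(z)Y=0$ if and only if $\sum_j\kappa_j[Y]\bP_j=0$, that is, $\kappa[Y]\in K\oplus\mathbb{R}\mathbf{1}$.

On the other hand, a relation $\kappa\in K$ lies in $\ker A(z)$ if and only if $\kappa_j\tr(\Pi_jz)=\tr(\Pi_jY)$ for some Hermitian $Y$ and all $j$. Summing over $j$ shows that such a $Y$ is traceless. Hence $Y\mapsto\kappa[Y]$ maps $\ker G'(z)$ bijectively onto $\ker A(z)\oplus\mathbb{R}\mathbf{1}$. In particular, $G'$ has constant rank on $\Omega$.

A gradient map of constant rank has locally affine level sets \cite{HartN59}. We recall the short argument. The level sets are submanifolds with tangent spaces $\ker G'$, and the second derivative $G''$ is a symmetric trilinear form. Let $Y$ and $Y'$ be smooth vector fields in $\ker G'$. Differentiating $G'Y=0$ in any direction $X$ and pairing with $Y'$ gives $G''(X,Y,Y')=0$. Differentiating along $Y'$ then gives $G'\partial_{Y'}Y=0$. So the second fundamental form of each level set vanishes.

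Given $\kappa\in\ker A(z)$, choose $Y\in\ker G'(z)$ with $\kappa=\kappa[Y]$. For small $s$,
\begin{equation}
0=G(z+sY)-G(z)=\sum_j\bP_j\ln(1+s\kappa_j).
\end{equation}
Thus $\sum_j\kappa_j^k\bP_j=0$ for all $k\geq1$, and the same holds for $k=0$. Polynomial interpolation yields $\sum_{j:\,\kappa_j=\lambda}\bP_j=0$ for every $\lambda$, which is the assertion.

\end{document}
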